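# Center Matching in Optimal Transport: A Monotonicity Formula on Star-Shaped Domains and Its Sharp Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimal transport map $\nabla u$ between the uniform densities on two bounded star-shaped domains $V,W\subset\mathbb R^n$, $n\ge2$, of equal volume. The map may be discontinuous. Assuming that it sends an interior center of $V$ to an interior center of $W$, both placed at the origin, we prove that $r^{-n}|\{x\in V: x\cdot\nabla u(x)<r^2\}|$ is nonincreasing in $r$ and is at most the volume of the unit ball. This extends a formula of Collins and Tong for convex domains. If the bound is attained up to a relative error $\delta$, then the rescaled set is within $C\sqrt\delta$ of an ellipsoid in volume, and on it the map is within $C\sqrt\delta$ of a linear map in $L^2$. Here $C$ depends on $n$ and on the inner and outer radii of the domains relative to $r$. We deduce a sharp upper bound, with a remainder of optimal order, for the cost of moving any bounded set onto another of the same volume. One application is the stability of the Blaschke–Santaló inequality in volume distance, with the optimal exponent in every dimension.

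**Keywords and phrases:** Optimal Transport Problem, Monge–Ampère Equation, Star-Shaped Domains, Center Matching, Monotonicity Formula

**Mathematics Subject Classification:** 35J96, 49Q22, 52A40

## 1. Introduction

Suppose that material is spread over a bounded set $V\subset\mathbb R^n$, $n\ge2$, with density $f$, and has to be rearranged over a bounded set $W$ with a density $g$ of the same mass. Among the maps $T$ which push $f$ forward to $g$, one looks for the minimizer of the moving cost
$$I[T]=\int_V|x-T(x)|^2f(x)\,dx .$$
The solution is described by Brenier's theorem.

**Theorem 1** (cf. [3], [21]). *Let $f,g$ be bounded densities of equal mass with compact supports $X,Y$. There are convex functions $u,v$ on $\mathbb R^n$ with*
$$u(x)=\max_{y\in Y}\,(x\cdot y-v(y)),\qquad v(y)=\max_{x\in X}\,(x\cdot y-u(x))\tag{1}$$
*such that $\nabla u$ is the a.e. unique minimizer of $I$ and $\nabla v$ is its a.e. inverse. The plan $\pi=(\mathrm{id},\nabla u)_\#f$ maximizes $\int x\cdot y\,d\pi$ among all measures with marginals $f$ and $g$, and $u(x)+v(y)=x\cdot y$ holds $\pi$-a.e.*

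In [17], Lai and Lee proposed a spline collocation method for this problem on star-shaped domains. They called the case $f=1_V$, $g=1_W$ the *natural transportation problem*. Its Monge–Ampère equation is $\det D^2u=1$. Their center matching method places a center of $V$ on a center of $W$ and pairs boundary points along rays, which they supported by heuristic reasons. This raises three questions. Which centers should be matched? What is true of the optimal map along the rays from these centers? How large can the moving cost be?

The difficulty is that the regularity theory of [4] needs a convex target. Discontinuous maps between simple planar domains were found in [7] and [16]. In [19], Rakshit and Sen showed that even the map from a disk to a smooth, strictly star-shaped domain can be discontinuous. In [12], Figalli and Kim proved partial regularity without convexity, and the singular set has been studied further in, e.g., [5] and [6]. For convex domains, Collins and Tong [8] discovered that $r^{-n}m(r)$ is monotone, where
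$$m(r)=\pi\{(x,y):x\cdot y<r^2\},\tag{2}$$
and used this to prove boundary regularity. See also [9].

This paper first shows that their monotonicity holds on star-shaped domains with no regularity of the map or of the boundaries. We assume that the centers are *matched*, that is, the optimal map takes one to the other. When one domain is convex, every center of the other has a match. The proof integrates along the rays of $V$ and of $W$ separately, and every jump of the map contributes with the favorable sign. For the natural problem we obtain $m(r)\le\omega_nr^n$, where $\omega_n$ is the volume of the unit ball $B$. See Theorem 3.

Our main result, Theorem 4, is the sharp stability of this bound. If $m(r)=(1-\delta)\omega_nr^n$, then up to errors of order $\sqrt\delta$, the part of the transport counted in (2) is a linear map between two ellipsoids. The constant depends only on $n$ and on the inner and outer radii of $V/r$ and $W/r$.

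We then apply these theorems to the moving cost. For any bounded measurable sets of volume $\omega_n$, with centroids $\bar x$ and $\bar y$, we prove
$$I[\nabla u]\le\omega_n|\bar x-\bar y|^2+\int_V|x-\bar x|^2dx+\int_W|y-\bar y|^2dy-2\int_B|x|^2dx .\tag{3}$$
Moreover, the gap in (3) controls the squared volume distance of $(V,W)$ from a pair of translated polar ellipsoids, with a constant depending only on $n$. See Theorem 5. The Gaussian analogue of (3) is due to Fathi [10]. For symmetric sets, (3) itself also follows from the Blaschke–Santaló inequality applied to the sublevel sets of $u$ and $v$, as in K. Ball's proof of its functional form. The point of Theorem 5 is the remainder.

Finally, we take $V$ and $W$ polar to each other, up to a dilation. This gives the stability of the Blaschke–Santaló inequality with the optimal exponent $1/2$ in volume distance. In Banach–Mazur distance it gives the optimal exponent $\min\{1/2,\,2/(n+1)\}$, with a logarithmic factor when $n=3$. Stability in the latter distance was first proved by Böröczky [2]. The best earlier exponents that we know are $1/(3(n+1))$, up to a logarithm, for general bodies [1], and $1/2$ for symmetric planar bodies [15]. The idea of reading stability from the defect in a transport proof comes from Figalli, Maggi and Pratelli [13]. Our last step, from a Dirichlet integral to a maximum norm, follows Fuglede [14].

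## 2. A Monotonicity Formula on Star-Shaped Domains

We shall use the following theorem of Caffarelli.

**Theorem 2** (Caffarelli, 1992 [4]). *Let $V,W$ be bounded domains of equal volume, $f=1_V$ and $g=1_W$. If $W$ is convex, then $u$ is smooth in $V$, $\det D^2u=1$ there, and $\nabla u(V)\subset W$.*

A translation of $V$ or $W$ only translates the plan, so we put both centers at the origin. Our analysis rests on the following assumptions.

**Assumption 1.** $V$ and $W$ are bounded open sets containing $0$, with $tV\subset V$ and $tW\subset W$ for $0\le t\le1$. The densities $f,g$ are bounded Borel functions of equal mass, positive on $V,W$ respectively, zero elsewhere, and nonincreasing along rays from $0$.

**Assumption 2.** The centers are matched: $0\in\partial u(0)$.

**Assumption 3.** $f=1_V$ and $g=1_W$.

Assumption 2 holds if $f$ and $g$ are even. Under Assumption 3, if $W$ is convex and $x_0$ is any center of $V$, then Theorem 2 shows that $\nabla u(x_0)$ is a matching center of $W$.

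Let us record some standard facts. By (1), $v$ is at most the Legendre transform $u^*$, with equality on $\overline W$, and likewise $u=v^*$ on $\overline V$. Hence Assumption 2 is symmetric in $u$ and $v$, and we may normalize
$$u(0)=v(0)=0,\qquad u\ge0,\quad v\ge0 .$$
For a matrix $L$ with $\det L=1$, the change of variables
$$(x,y)\mapsto(Lx,L^{-T}y)\tag{4}$$
preserves $x\cdot y$, volumes and the optimality of the plan. For $\pi$-a.e. $(x,y)$, the Aleksandrov Hessian $H=D^2u(x)$ exists and is positive definite, and $D^2v(y)=H^{-1}$ (cf. [18]). At such points we put
$$\phi=x\cdot y,\qquad P=x\cdot Hx,\qquad Q=y\cdot H^{-1}y,$$
$$\mathcal D=P+Q-2\phi=|H^{-1/2}(Hx-y)|^2 .$$
Note that $\phi=u(x)+v(y)\ge0$. The Cauchy–Schwarz inequality gives $PQ\ge\phi^2$, and hence
$$\mathcal D\ge (P-\phi)^2/P .\tag{5}$$
For smooth $u$, the defect $\mathcal D$ vanishes along a ray exactly when $\nabla u$ maps that ray linearly to a ray.

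We write $B_r=rB$, $S=\partial B$, and $\triangle$ for the symmetric difference. In this section and in the Appendix, $c$ and $C$ are positive constants depending only on $n$ and on the number $\kappa\ge1$ below. The next lemma is a quantitative form of the interior regularity in [12]. Its proof is given in the Appendix.

**Lemma 1.** *Under Assumptions 1–3, suppose that $B_{1/\kappa}\subset V,W\subset B_\kappa$. There is $\sigma=\sigma(n,\kappa)>0$ such that $B_{2\sigma}\subset V$, the function $u$ is smooth in $B_{2\sigma}$, and there*
$$\det D^2u=1,\qquad c\,\mathrm{Id}\le D^2u\le C\,\mathrm{Id},\qquad \|u\|_{C^5}\le C,\qquad x\cdot\nabla u<1 .$$
*The same holds for $v$ and $W$.*

Away from the center we use only convexity. For $\theta\in S$, let $q(t)$ be the right derivative of $t\mapsto u(t\theta)$, and let $p(t)=tq(t)$. Both are nonnegative and nondecreasing. Write $dq=q'\,dt+dq^s$, where $dq^s\ge0$ is the singular part. For a.e. $x=t\theta\in V$ we have $p=\phi$ and $t^2q'=P$.

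**Lemma 2.** *Let $\rho>0$, and let $\eta\ge0$ be a nonincreasing $C^1$ function on $[0,\infty)$. Then*
$$\int_0^\rho\big[n\eta(p)+\eta'(p)(p+t^2q')\big]t^{n-1}dt\ge0,\tag{6}$$
$$\int_0^\rho\big[n(1-p)-p-t^2q'\big]t^{n-1}dt=\rho^n\big(1-p(\rho-)\big)+\int_{(0,\rho)}t^{n+1}dq^s .\tag{7}$$

*Proof.* The integrand in (6) is the a.e. derivative of $t^n\eta(p(t))$. Since $\eta(p(t))$ is nonincreasing, the singular part of the derivative of $t^n\eta(p(t))$ is nonpositive. Thus the integral is at least $\rho^n\eta(p(\rho-))\ge0$. To get (7), integrate the measure $d(t^n-t^{n+1}q)$ over $(0,\rho)$. $\Box$

Each set $\{f>s\}$ is star-shaped. We apply (6) with $\rho$ equal to its radial function, and integrate over $\theta\in S$ and $s>0$. This gives
$$\int\big[n\eta(\phi)+\eta'(\phi)(\phi+P)\big]d\pi\ge0 .$$
The same argument for $v$ and $g$ gives this inequality with $Q$ in place of $P$. Adding the two, we have
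$$\int\big[2n\eta(\phi)+4\phi\,\eta'(\phi)\big]d\pi\ge\int|\eta'(\phi)|\,\mathcal D\,d\pi .\tag{8}$$
From (8) we obtain our first result.

**Theorem 3.** *Under Assumptions 1 and 2, for $0<r<R$,*
$$\frac{m(r)}{r^n}-\frac{m(R)}{R^n}\ \ge\ \frac14\int_{\{r^2<\phi<R^2\}}\frac{\mathcal D}{\phi^{\,n/2+1}}\,d\pi\ \ge\ 0 .\tag{9}$$
*If Assumption 3 also holds, then $m(r)/r^n\to\omega_n$ as $r\to0$. Consequently*
$$\delta(r):=1-\frac{m(r)}{\omega_nr^n}$$
*is nonnegative and nondecreasing.*

*Proof.* Let $\zeta$ be a nonincreasing $C^1$ function equal to $1$ on $[0,1-\alpha]$ and to $0$ on $[1,\infty)$. Put $F(s)=s^{-n/2}\int\zeta(\phi/s)\,d\pi$. By (8) with $\eta=\zeta(\cdot/s)$,
$$-F'(s)\ge\frac14s^{-n/2-2}\int|\zeta'(\phi/s)|\,\mathcal D\,d\pi .$$
We integrate over $r^2<s<R^2$ and substitute $z=\phi/s$ to get
$$F(r^2)-F(R^2)\ge\frac14\int_{\{\phi>0\}}\frac{\mathcal D}{\phi^{\,n/2+1}}\int_{\phi/R^2}^{\phi/r^2}z^{n/2}|\zeta'(z)|\,dz\,d\pi .$$
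As $\alpha\to0$, the left side tends to the left side of (9), and the inner integral tends to $1$ whenever $r^2<\phi<R^2$. Fatou's lemma gives (9).

Under Assumption 3, Lemma 1 applies for some $\kappa$. With $A=D^2u(0)$ we have $\det A=1$ and $x\cdot\nabla u=x\cdot Ax+O(|x|^3)$. Since $p$ is nondecreasing on each ray, the sets $\{x\cdot\nabla u<r^2\}$ shrink to the origin as $r\to0$. Hence $m(r)/r^n\to|\{x\cdot Ax<1\}|=\omega_n$. $\Box$

Next we show that the single number $\delta(r)$ controls both the shape of the sets
$$V_r=\{x\in V:x\cdot\nabla u(x)<r^2\},\qquad W_r=\{y\in W:y\cdot\nabla v(y)<r^2\}$$
and the map between them. We need one elementary identity. Let
$$\beta=\int_B|x|^2dx=\frac{n\omega_n}{n+2},\qquad G(\rho)=\int_1^\rho(t^2-1)t^{n-1}dt .$$
If $U=\{t\theta:0\le t<\rho(\theta)\}$ with $\rho\le\kappa$, then
$$\int_U|x|^2dx-\beta=|U|-\omega_n+\int_SG(\rho)\,d\theta,\qquad c(\rho-1)^2\le G(\rho)\le C(\rho-1)^2 .\tag{10}$$

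**Theorem 4.** *Under Assumptions 1–3, suppose that $B_{r/\kappa}\subset V,W\subset B_{\kappa r}$. Let $A=D^2u(0)$ and $\delta=\delta(r)$. Then, with $C=C(n,\kappa)$,*
$$|V_r\triangle A^{-1/2}B_r|+|W_r\triangle A^{1/2}B_r|\le C\sqrt\delta\,r^n,\tag{11}$$
$$\int_{V_r}|\nabla u(x)-Ax|^2dx\le C\delta\,r^{n+2}.\tag{12}$$
*Furthermore, $V_r$ and $W_r$ are star-shaped up to null sets. If $A=\mathrm{Id}$, the radial function $\rho$ of either set satisfies*
$$\int_S(\rho-r)^2d\theta\le C\delta r^2 .\tag{13}$$

*Proof.* By dilating both domains we may assume $r=1$. By Lemma 1, the change (4) with $L=A^{1/2}$ alters $\kappa$ by a bounded factor. So we may also assume $D^2u(0)=D^2v(0)=\mathrm{Id}$. Put
$$\rho(\theta)=\sup\{t:t\theta\in V,\ p(t)<1\}.$$
Then $2\sigma\le\rho\le\kappa$, and $V_1=\{t\theta:t<\rho(\theta)\}$ up to a null set.

We first bound the total defect. Let $b(\theta)$ be the right side of (7) with this $\rho$. Both of its terms are nonnegative. Let $\tilde b(\theta)\ge0$ be the corresponding quantity for $v$ and $W_1$. Integrating (7) over $S$ for both potentials and adding, we get
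$$\int_{\{\phi<1\}}\mathcal D\,d\pi+\int_S(b+\tilde b)\,d\theta=(2n+4)\int_{\{\phi<1\}}(1-\phi)\,d\pi-4m(1).$$
By Theorem 3,
$$\int_{\{\phi<1\}}(1-\phi)\,d\pi=\int_0^12s\,m(s)\,ds\le\frac{2\omega_n}{n+2}.\tag{14}$$
Since $m(1)=(1-\delta)\omega_n$, it follows that
$$\int_{\{\phi<1\}}\mathcal D\,d\pi+\int_S(b+\tilde b)\,d\theta\le4\omega_n\delta .\tag{15}$$

Next we work near the center. In $B_{2\sigma}$ let $w=x\cdot\nabla u-2u$. Then
$$\nabla w=D^2u\,x-\nabla u,\qquad w_{ij}=\sum_kx_ku_{ijk}.$$
Differentiating $\det D^2u=1$ shows that $\operatorname{tr}\big((D^2u)^{-1}D^2w\big)=0$. By Lemma 1 this equation is uniformly elliptic with coefficients bounded in $C^3$, and $|\nabla w|^2\le C\mathcal D$. The interior estimates for linear elliptic equations, applied to $w$ minus its mean, give together with (15)
$$\|D^3w\|_{L^\infty(B_\sigma)}\le C\|\nabla w\|_{L^2(B_{2\sigma})}\le C\sqrt\delta .$$
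Now $D^2w(0)=0$ and $\frac{d}{dt}D^2u(t\theta)=t^{-1}D^2w(t\theta)$. Hence $|D^2u-\mathrm{Id}|\le C\sqrt\delta$ in $B_\sigma$. In particular, the function $k(t)=q(t)/t$ satisfies on every ray
$$|k(\sigma)-1|\le C\sqrt\delta .\tag{16}$$

We now carry (16) to the end of each ray. Define
$$e(\theta)=b(\theta)+\int_0^{\rho(\theta)}\frac{(P-p)^2}{P}\,t^{n-1}dt .$$
By (5) and (15), $\int_Se\,d\theta\le4\omega_n\delta$. On almost every ray,
$$dk=t^{-3}(P-p)\,dt+t^{-1}dq^s,\qquad\int_\sigma^\rho P\,dt\le\kappa^2q(\rho-)\le\kappa^3,$$
because $u$ is $\kappa$-Lipschitz by (1). The Cauchy–Schwarz inequality and the definition of $b$ give
$$|k(\rho-)-k(\sigma)|\le C(\sqrt e+e),\qquad 0\le1-\rho^2k(\rho-)\le Ce .$$
With (16), these imply $|\rho^2-1|\le C(\sqrt e+e+\sqrt\delta)$. As $\rho$ is bounded, we conclude that $(\rho-1)^2\le C(e+\delta)$. Integration over $S$ proves (13) for $V_1$. The proof for $W_1$ is the same, and (11) follows from (13) by the Cauchy–Schwarz inequality.

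Finally, $|V_1|=|W_1|\le\omega_n$. So (10) and (13) show that $\int_{V_1}|x|^2dx$ and $\int_{W_1}|y|^2dy$ are at most $\beta+C\delta$. By (14), $\int_{\{\phi<1\}}\phi\,d\pi\ge\beta-\omega_n\delta$. Therefore
$$\int_{V_1}|\nabla u-x|^2dx=\int_{\{\phi<1\}}\big(|x|^2+|y|^2-2\phi\big)\,d\pi\le C\delta,$$
which is (12). $\Box$

## 3. Applications and Examples

This section has three parts. We first bound the moving cost of the natural transportation problem. We then apply the bound to polar bodies. The last part contains examples which show that the exponents are optimal. Throughout the section, $c$ and $C$ depend only on $n$.

For a convex body $K$ with $0$ in its interior, we denote by $\rho_K$, $h_K$, $\|\cdot\|_K$ and $K^\circ$ its radial function, support function, gauge and polar body. We do not distinguish a convex body from its interior. By John's theorem, a convex body of volume $\omega_n$ with centroid $0$ has a volume-preserving linear image lying between $B_c$ and $B_C$ (cf. [20]).

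### 3.1 The Moving Cost of the Natural Transportation Problem

Let $V,W$ be bounded measurable sets of volume $\omega_n$ with centroids $\bar x,\bar y$, and let $\pi$ be the optimal plan between $1_V$ and $1_W$. Put
$$\mathcal C(V,W)=\int(x-\bar x)\cdot(y-\bar y)\,d\pi .$$
This number is symmetric in $V$ and $W$, and is unchanged by translations of either set and by (4). It equals $\int x\cdot y\,d\pi$ if one of the centroids is $0$. Expanding the square in $I[\nabla u]$ shows that the right side of (3) minus its left side equals $2(\mathcal C(V,W)-\beta)$.

We start with convex sets, for which we match the centroid of $V$ with its image.

**Lemma 3.** *Let $V,W$ be convex bodies of volume $\omega_n$, translated so that $\bar x=0$ and $\nabla u(0)=0$. Then $\epsilon:=\mathcal C(V,W)-\beta\ge0$. There is $\epsilon_0(n)>0$ such that, if $\epsilon\le\epsilon_0$, then after a change of variables (4),*
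$$|\rho_V-1|\le\tfrac18,\quad|\rho_W-1|\le\tfrac18,\quad N^2:=\int_S\big[(\rho_V-1)^2+(\rho_W-1)^2\big]d\theta\le C\epsilon .$$

*Proof.* Assumptions 1–3 hold by Theorem 2. By Theorem 3,
$$\beta+\epsilon=\int\phi\,d\pi\ge\int_0^12r\,(\omega_n-m(r))\,dr=\beta+2\omega_n\int_0^1\delta(r)r^{n+1}dr .$$
Thus $\epsilon\ge0$. Since $\delta$ is nondecreasing, we also get
$$\delta(1-\tau)\le C\epsilon/\tau\qquad\text{for }0<\tau\le1/8 .\tag{17}$$

Assume $\epsilon\le1$. We first normalize the domains. Using (4), we may suppose $B_c\subset V\subset B_C$. We have $u,v\ge0$ and $\int_Vu+\int_Wv\le\beta+1$. The mean value inequality gives $u\le C$ on $B_{c/2}$. Then $v(y)\ge c|y|/2-C$ by (1), and so $\int_W|y|\,dy\le C$. Let $y_1\in\overline W$ have maximal norm. The subset $\frac34y_1+\frac14W$ of $W$ has volume $4^{-n}\omega_n$ and lies in $\{|y|\ge|y_1|/2\}$. Hence $W\subset B_C$.

We claim that $W$ also contains a ball $B_c$. If not, there are such pairs $V_j,W_j$ with $\operatorname{dist}(0,\partial W_j)\to0$. Along a subsequence, they converge to convex bodies $V_\infty,W_\infty$ of volume $\omega_n$, and the uniformly Lipschitz potentials converge to a convex function $u_\infty\ge0$ with $u_\infty(0)=0$. The gradients converge a.e., so $\nabla u_\infty$ is the optimal map from $V_\infty$ to $W_\infty$. It sends the interior point $0$ of $V_\infty$ to $0\in\partial W_\infty$, which contradicts Theorem 2.

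By Lemma 1 and another change (4), we may now assume $D^2u(0)=\mathrm{Id}$. Theorem 4 applies with $r=1-\tau$ and a number $\kappa$ depending only on $n$. By (11) and (17),
$$|V\triangle B|=2|B\setminus V|\le C\tau+C\sqrt{\epsilon/\tau}\qquad\text{for all }0<\tau\le1/8,$$
and similarly for $W$. For convex bodies, convergence to $B$ in volume distance implies uniform convergence of the radial functions. Hence for each fixed $\tau$ we have
$$|\rho_V-1|\le\tau,\qquad|\rho_W-1|\le\tau\tag{18}$$
once $\epsilon$ is small in terms of $n$ and $\tau$. The constants below do not depend on $\tau$.

It remains to reach the sharp order. Put $t_1=1-2\tau$, $\xi=|x|^2/2-u$, $\psi=|y|^2/2-v$, and
$$I=I[\nabla u]=\int_V|\nabla\xi|^2=\int_W|\nabla\psi|^2 .$$
By (13), (17) and Chebyshev's inequality, $|B_{t_1}\setminus V_{1-\tau}|\le C\epsilon/\tau^3$. Since $\nabla\xi$ is bounded on $V$, (12) gives
$$\int_{B_{t_1}}|\nabla\xi|^2\le C\epsilon/\tau^3 .\tag{19}$$
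The same holds for $\psi$.

Let $\bar\xi,\bar\psi$ be the means of $\xi,\psi$ over $B_{t_1}$. By (1), $\xi+\psi\le0$ on $V\cap W$, and in particular $\bar\xi+\bar\psi\le0$. Since $|V\setminus W|=|W\setminus V|$,
$$\frac I2=\int_V\xi+\int_W\psi\le\int_{V\setminus W}(\xi-\bar\xi)+\int_{W\setminus V}(\psi-\bar\psi).\tag{20}$$
Let $M(\theta)$ be the supremum of $|\xi(t\theta)-\bar\xi|$ over $t_1\le t<\rho_V(\theta)$. By (18),
$$M(\theta)\le|\xi(t_1\theta)-\bar\xi|+\sqrt{3\tau}\,\Big(\int_{t_1}^{\rho_V(\theta)}|\nabla\xi(t\theta)|^2dt\Big)^{1/2}.$$
The trace and Poincaré inequalities on $B_{t_1}$, together with (19), give
$$\|M\|_{L^2(S)}\le C\tau^{-3/2}\sqrt\epsilon+C\sqrt{\tau I}.$$
The first integral on the right of (20) is at most $C\int_S|\rho_V-\rho_W|M\,d\theta$, and the second is treated in the same way. Thus
$$I\le CN\big(\tau^{-3/2}\sqrt\epsilon+\sqrt{\tau I}\big).$$
On the other hand, $I+2\epsilon=\int_V|x|^2+\int_W|y|^2-2\beta$ lies between $cN^2$ and $CN^2$ by (10). Hence
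$$cN^2\le2\epsilon+C\tau^{-3/2}N\sqrt\epsilon+C\sqrt\tau\,N^2 .$$
We fix $\tau=\tau(n)$ so that the last term is absorbed on the left, and then fix $\epsilon_0$ so that (18) holds. This gives $N^2\le C\epsilon$. $\Box$

The next lemma reduces arbitrary sets to convex ones.

**Lemma 4.** *For bounded measurable $V,W$ of volume $\omega_n$, there is a convex body $V'$ of volume $\omega_n$ such that*
$$\mathcal C(V',W)+c\,|V\triangle V'|^2\le\mathcal C(V,W).$$

*Proof.* Translate $W$ so that $\bar y=0$. Then $0$ is interior to the convex hull of the support of $1_W$, so $u(x)\to\infty$ as $|x|\to\infty$ by (1). In this proof we normalize $\min u=0$. Let $\ell\ge0$ be the least number with $|\{u\le\ell\}|\ge\omega_n$. If $\ell>0$, take $V'=\{u<\ell\}$. If $\ell=0$, take any convex body $V'\subset\{u=0\}$ of volume $\omega_n$.

By (1), $\mathcal C(V',W)\le\int_{V'}u+\int_Wv$. Also $u\le\ell$ in $V'$ and $u\ge\ell$ outside $V'$. Therefore
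$$\Lambda:=\mathcal C(V,W)-\mathcal C(V',W)\ge\int_Vu-\int_{V'}u\ge\int_{V\setminus V'}(u-\ell)\ge0 .\tag{21}$$

We need a lower bound for $\ell$. Let $K$ be the translate of $V'$ with centroid $0$. By (1), $v(y)\ge\sup_{x\in V'}x\cdot y-\ell$ for a.e. $y\in W$. Since $u\ge0$ and $\bar y=0$,
$$\mathcal C(V,W)\ge\int_Wh_K-\ell\omega_n .$$
Let $\pi'$ be the optimal plan between $K$ and $W$. As $x\cdot y\le\|x\|_Kh_K(y)$,
$$\int_Wh_K-\mathcal C(V',W)\ge\int(1-\|x\|_K)\,h_K(y)\,d\pi' .$$
For $0<s<1$, the set where $1-\|x\|_K<s$ has $\pi'$-measure at most $ns\omega_n$. The set where $h_K(y)<s$ has $\pi'$-measure at most $s^n|K^\circ|$, and $|K^\circ|\le C$ by John's theorem. Taking $s=s(n)$ small, we see that the last integral is at least some $c_1(n)>0$. Hence $\ell\omega_n\ge c_1-\Lambda$.

If $\Lambda\ge c_1/2$, the lemma is trivial. Otherwise $\ell\ge c$. By convexity, $|\{u\le\ell+s\}|\le(1+s/\ell)^n\omega_n$. So $|\{\ell\le u\le\ell+s\}|\le C_1s$ for $0\le s\le1$, where we may take $C_1\ge\omega_n$. With $s=|V\setminus V'|/(2C_1)$, we have $u-\ell\ge s$ on at least half of $V\setminus V'$. Now (21) gives $\Lambda\ge c|V\triangle V'|^2$. $\Box$

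We can now prove (3) with its remainder.

**Theorem 5.** *Let $V,W\subset\mathbb R^n$ be bounded measurable sets of volume $\omega_n$, with $f=1_V$ and $g=1_W$. There are points $a,b$ and an ellipsoid $E$ of volume $\omega_n$ centered at $0$ such that*
$$
\begin{aligned}
I[\nabla u]&+c(n)\big(|V\triangle(a+E)|+|W\triangle(b+E^\circ)|\big)^2\\
&\le\omega_n|\bar x-\bar y|^2+\int_V|x-\bar x|^2dx+\int_W|y-\bar y|^2dy-2\int_B|x|^2dx .
\end{aligned}
$$
*In particular (3) holds, with equality exactly when $V$ and $W$ are, up to null sets, translates of mutually polar ellipsoids.*

*Proof.* Apply Lemma 4 to $(V,W)$ and then to $(W,V')$. We obtain convex bodies $V',W'$ with
$$\mathcal C(V,W)-\beta\ge\epsilon'+c|V\triangle V'|^2+c|W\triangle W'|^2,\qquad\epsilon':=\mathcal C(V',W')-\beta .$$
By Lemma 3, $\epsilon'\ge0$. If $\epsilon'\le\epsilon_0$, let $L$ be the matrix given by Lemma 3 and put $E=L^{-1}B$, so that $E^\circ=L^TB$. Then
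$$|V'\triangle(a+E)|+|W'\triangle(b+E^\circ)|\le C\sqrt{\epsilon'}$$
for suitable $a,b$. If $\epsilon'>\epsilon_0$, this estimate is trivial. The triangle inequality proves the first assertion, and with it the necessity of the equality condition. The condition is sufficient because $\mathcal C(E,E^\circ)=\mathcal C(B,B)=\beta$. $\Box$

### 3.2 Transportation between Polar Bodies

Let $K$ be a convex body with its Santaló point at the origin. This means that $K^\circ$ has centroid $0$ (cf. [20]). Define $\delta_K<1$ by
$$|K||K^\circ|=(1-\delta_K)\,\omega_n^2 .$$
The Blaschke–Santaló inequality says that $\delta_K\ge0$. We have not used it above. Let $d(K)$ be the Banach–Mazur distance from $K$ to the ball, that is, the least $t\ge1$ such that an affine image of $K$ lies between $B$ and $B_t$.

**Corollary 1.** *We have $\delta_K\ge0$, and there is an ellipsoid $E$ with $|K\triangle E|\le C(n)\sqrt{\delta_K}\,|K|$. Moreover,*
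$$d(K)-1\le C(n)\begin{cases}\delta_K^{1/2},&n=2,\\ \big(\delta_K\log(2/\delta_K)\big)^{1/2},&n=3,\\ \delta_K^{2/(n+1)},&n\ge4,\end{cases}\tag{22}$$
*where the right side is read as $0$ if $\delta_K=0$.*

*Proof.* Scale so that $|K|=\omega_n$. Put $W=K$ and $V=\lambda K^\circ$ with $\lambda=(1-\delta_K)^{-1/n}$. Then $|V|=\omega_n$ and $\bar x=0$. Since $x\cdot y\le\lambda\|x\|_V\|y\|_W$,
$$\mathcal C(V,W)\le\frac\lambda2\Big(\int_V\|x\|_V^2\,dx+\int_W\|y\|_W^2\,dy\Big)=\lambda\beta .\tag{23}$$
Theorem 5 gives $\lambda\ge1$, that is, $\delta_K\ge0$. By John's theorem, the other assertions are trivial unless $\delta_K$ is small. In that case $\mathcal C(V,W)-\beta\le C\delta_K$, and the volume estimate follows from Theorem 5.

For (22) we use Lemma 3, noting that (4) preserves polarity. We may assume that $\rho_V$ and $\rho:=\rho_{K-a}$, for some point $a$, satisfy its conclusions. Let $h=h_{K-a}$. From $\int_S(\rho^n-1)=\int_S(\rho_V^n-1)=0$ and Taylor's formula,
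$$\Big|\int_S(\rho-1)\Big|+\Big|\int_S(\rho_V^{-1}-1)\Big|\le CN^2\le C\delta_K .$$
Now $h(\theta)=\lambda/\rho_V(\theta)-a\cdot\theta$ and $h\ge\rho\ge7/8$. Hence
$$\int_S(\log h-\log\rho)\le\frac87\int_S(h-\rho)\le C\delta_K .\tag{24}$$

Let $\nu=\log(\max\rho/\min\rho)<1$. Then $d(K)\le e^\nu$, and we may assume $\nu>0$. For $1/2\le s\le1$ define
$$F_s(\theta)=\max_{\theta'\in S}\big(\log\rho(\theta')-\operatorname{dist}_S(\theta,\theta')^2/s\big).$$
A maximizer $\theta'$ lies at a distance $\gamma\le\sqrt{s\nu}<1$ from $\theta$. Since $h(\theta)\ge\rho(\theta')\cos\gamma\ge\rho(\theta')e^{-\gamma^2}$, we have
$$\log\rho\le F_s\le\log h .$$
The functions $h$ and $\rho$ have the same maximum and the same minimum. So the oscillation of $F_s$ is $\nu$.

The function $F_s(\theta)$ is Lipschitz in $(s,\theta)$. Where it is differentiable, $\partial_sF_s=\gamma^2/s^2$ and $|\nabla F_s|=2\gamma/s$. Thus
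$$|\nabla F_s|^2=4\,\partial_sF_s\le8\nu\quad\text{a.e.}$$
Integrating in $s$ and using (24), we find a value of $s$ for which $\|\nabla F_s\|_{L^2}^2\le C\delta_K$ and $\|\nabla F_s\|_\infty\le\sqrt{8\nu}$. This function differs from its mean by at least $\nu/4$ on a cap of radius $c\sqrt\nu$. The Sobolev inequality on $S$ gives
$$\nu^{1+(n-1)/(2j)}\le C_j\sqrt{\delta_K}.$$
Here the Lebesgue exponent $j$ is $\infty$ if $n=2$, and is $2(n-1)/(n-3)$ if $n\ge4$. These choices give (22). If $n=3$, every finite $j\ge2$ is allowed, with $C_j\le C\sqrt j$. Taking $j=2+\log(1/\nu)$ gives $\nu^2\le C\delta_K(2+\log(1/\nu))$, which implies (22). $\Box$

### 3.3 Examples

**Example 1.** The powers in (11), in Theorem 5 and in the volume estimate of Corollary 1 cannot be improved. Let $\chi\ne0$ be a spherical harmonic of degree $4$. For small $t$, let $K_t$ be the symmetric convex body with support function $1+t\chi$, scaled to volume $\omega_n$. The function $t\mapsto\delta_{K_t}$ is smooth, nonnegative and zero at $t=0$, so $\delta_{K_t}=O(t^2)$.

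We have $\rho_{K_t}=1+t\chi+O(t^2)$. The radial function of an ellipsoid near $B$ contains, to first order, only harmonics of degree at most $2$. Hence $K_t$ is at a distance at least of order $|t|$ from the ellipsoids, both in volume and in Banach–Mazur distance. This settles the volume estimate of Corollary 1, and Theorem 5 by (23). It also shows that the exponent $1/2$ in (22) is optimal for $n=2,3$.

For (11), take $W=K_t$ and $V=\lambda K_t^\circ$ as above, and $r=\sqrt\lambda$. The centers are matched by symmetry, and $W_r=W$. Therefore $\delta(r)=1-\lambda^{-n/2}=O(t^2)$.

**Example 2** (cf. [2]). Let $K=B\cap\{|x_1|<1-t\}$. Then $|K|\ge\omega_n-Ct^{(n+1)/2}$ and $K^\circ\supset B$, while $d(K)-1\ge ct$. So the exponent $2/(n+1)$ in (22) is optimal for $n\ge4$.

**Example 3.** Neither geometric assumption can be dropped from Theorem 3. If $V=W$, then $m(r)=|V\cap B_r|$, and $m(r)/r^n$ is not monotone for a dumbbell with a thin handle. If $V=B$ and $W=B-a$ with $0<|a|<1$, both domains are star-shaped about $0$, but the centers are not matched. Here $x\cdot\nabla u=x\cdot(x-a)$ is negative on a ball, so $m(r)\le\omega_nr^n$ fails for small $r$.

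## 4. Appendix

We prove Lemma 1 by Caffarelli's argument with sections [4], localized as in [12].

By (1), $u$ and $v$ are $\kappa$-Lipschitz. Taking $y=x/(\kappa|x|)$ in (1) gives $u(x)\ge|x|/\kappa-1$. Hence the sections $Z_h=\{u<h\}$ satisfy
$$B_{h/\kappa}\subset Z_h\subset B_{2\kappa}\qquad\text{for }0<h\le1 .$$
Since $v=u^*$ on $W$, for a.e. $y\in W$ we have $y\in\partial u(x)$ if and only if $x=\nabla v(y)$. So for every Borel set $U$,
$$|\partial u(U)\cap W|=|U\cap V| .\tag{25}$$

Fix $0<h\le1$ and put $\mu=1/(2\kappa^2)$, so that $\mu Z_h\subset Z_h\cap V$. By John's theorem there are a point $z$ and an open ellipsoid $\mathcal E$ centered at $0$ with
$$z+\mathcal E\subset Z_h\subset z+n\mathcal E .$$
Let $U=\mu(z+\frac12\mathcal E)\subset V$. If $x\in U$, then $x+\frac\mu2\mathcal E\subset Z_h$. As $0\le u<h$ on $Z_h$, this gives $\partial u(U)\subset(2h/\mu)\mathcal E^\circ$. By (25), $|U|\le|\partial u(U)|$, and so
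$$|\mathcal E|\le Ch^n|\mathcal E^\circ| .\tag{26}$$

Next let $x\in Z_{h/2}$ and $K=(Z_h-x)^\circ$. For $y\in\frac h2K$, the function $x'\mapsto u(x')-y\cdot(x'-x)$ is at least $h/2$ on $\partial Z_h$ and is less than $h/2$ at $x$. It therefore has an interior minimum. This shows
$$\tfrac h2K\subset\partial u(Z_h)\subset\overline B_\kappa,\qquad\text{and so}\qquad\tfrac{\mu h}2K\subset\partial u(Z_h)\cap W .$$
By (25) and (26), $|K|\le Ch^{-n}|Z_h|\le C|\mathcal E^\circ|$. The convex set $K$ contains $(2n)^{-1}\mathcal E^\circ$, because $Z_h-x\subset2n\mathcal E$. Its volume bound therefore forces $K\subset C\mathcal E^\circ$. Taking polars, we get $x+c\mathcal E\subset Z_h$. Since $0$ and $x$ both lie in $Z_h$, we have $x\in2n\mathcal E$. Hence $(1+c)x\in Z_h$ with a smaller $c$.

We have shown that $(1+c)Z_{h/2}\subset Z_h$. By iteration, and by the same argument for $v$,
$$\{u<2^{-j}\}\cup\{v<2^{-j}\}\subset(1+c)^{-j}B_{2\kappa},\qquad j\ge0 .\tag{27}$$
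Choose $j=j(n,\kappa)$ so that the right side lies in $B_{1/\kappa}$, and let $t_0=2^{-j}/\kappa$. If $|x|<t_0$ and $y\in\partial u(x)$, then
$$v(y)\le u^*(y)=x\cdot y-u(x)<2^{-j},$$
so $y\in W$. By (25), $u$ is an Aleksandrov solution of $\det D^2u=1$ in $B_{t_0}$. Using (27) again, choose $h=h(n,\kappa)$ with $\overline{Z_h}\subset B_{t_0}$.

We now use the classical interior estimates of Pogorelov and Calabi (cf. [11, Chapter 3]). Let $Z$ be convex with $B_a\subset Z\subset B_b$, and let $u$ be an Aleksandrov solution of $\det D^2u=1$ in $Z$ which is constant on $\partial Z$. Then $u$ is smooth in $Z$, and its derivatives of each order $k\ge2$ are bounded on $B_{a/2}$ in terms of $n,k,a,b$.

Applied to $Z_h$, this gives the upper bounds of Lemma 1 on $B_{h/(2\kappa)}$. The lower bound for $D^2u$ follows from $\det D^2u=1$. Also $x\cdot\nabla u\le\kappa|x|<1$ on this ball. So $\sigma=h/(4\kappa)$ has the required properties. The proof for $v$ is the same. $\Box$
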